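# On the precision at which postoptimality analysis of 0/1 programs becomes hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans showed that computing the cost ranges of an optimal solution of a 0/1 program with positive costs is as hard as solving the program, provided that a minimal feasible solution is easy to find. We determine, to first order, how many significant bits of the endpoints of the ranges this conclusion requires. For every fixed $\gamma>0$ we construct an NP-hard class of programs in $n$ variables that satisfies their assumption, and whose endpoints can be computed in polynomial time to $(\frac12-\gamma)n\log_2 n$ significant bits for every positive cost vector. Conversely, under the same assumption, a polynomial method that delivers $\frac12 n\log_2 n+O(n)$ bits solves the program. We also show that their hardness theorem for $\varepsilon$-optimal solutions does not extend from increases to decreases of the costs. For every fixed rational $\varepsilon>0$ there is a problem with a polynomial $\varepsilon$-approximation algorithm whose guarantee is best possible unless $\mathcal P=\mathcal{NP}$, and for whose output all maximal decreases can be computed exactly in polynomial time.

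*Keywords:* Postoptimality analysis; Computational complexity; Ill-conditioned matrices

## 0. Introduction

After a 0/1 program has been solved, each cost coefficient has a range in which it can move, the others being fixed, while the solution stays optimal. Van Hoesel and Wagelmans [17] proved that a polynomial method for these ranges yields a polynomial method for the program. They assume that costs are positive and that a minimal feasible solution can be found in polynomial time. Ramaswamy and Chakravarti [12] treated costs of arbitrary sign, and Schulz [14] placed postoptimality analysis among fifteen polynomially equivalent problems. It is also shown in [17] that approximating the allowable changes within a constant factor is no easier than computing them. Cifuentes, Dey and Xu [2] give an inapproximability result for right-hand side changes in mixed binary quadratic programs.

The approximation result in [17] concerns the distance from a coefficient to the end of its range. One may instead ask for the endpoint itself, to a given number of significant digits. Our main result is that the general hardness theorem then fails, even at very high precision. For every fixed $\gamma>0$ there is an NP-hard class, satisfying the assumption of [17], whose endpoints can always be computed in polynomial time with relative error $n^{-(1/2-\gamma)n}$. For integer costs up to $n^{(1/2-\gamma)n}$ its ranges can be computed exactly. We complement the example by showing that the constant $\frac12$ cannot be increased.

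For $\varepsilon$-optimal solutions, [17] shows that the maximal *increases* of the coefficients reveal the optimal value, whichever heuristic produced the solution. Decreases in minimization problems are not treated there. We show that the corresponding statement for decreases is false unless $\mathcal P=\mathcal{NP}$. On the other hand, we confirm an expectation expressed in [17] about the simultaneous changes considered by Wendell [18], again assuming that a minimal feasible solution is easy to find.

The quantity $n^{n/2}$ is familiar from the work of Håstad [9] on threshold gates and of Alon and Vũ [1] on ill-conditioned matrices; see also Deza et al. [4] on nearby lattice polytopes. Our Lemma 1 adapts the construction of [1, 9]. Those papers bound the size of numbers or distances. Here we must in addition hide an NP-hard problem so that it has almost no effect on any range, for any cost vector.

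Regarding the converse, Frank and Tardos [6] replace a cost vector in polynomial time by an equivalent one with $O(n^3)$ bits per entry. Equivalent vectors with $O(n\log n)$ bits are known to exist [5], and our proof avoids having to find one. It identifies faces one at a time, in the tradition of [3, 7], and keeps track of lattice determinants, as Jiang [10] does for a different problem.

Optimal solutions are the subject of Section 1 and $\varepsilon$-optimal solutions of Section 2. Some comments follow in Section 3.

## 1. Approximate ranges of optimal solutions

We study classes of problems of the form

$$z(c)\equiv\min\{cx : x\in X\},\qquad X\subset\{0,1\}^n, \tag{P}$$

where $c\in\mathbb Q^n_+$ is positive and $X$ does not depend on $c$. Running times are measured in the size of $c$ and of the description of $X$, which is at least $n$. The assumption of [17] is the following.

**(a)** A minimal element of $X$, in the componentwise order, can be found in polynomial time.

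Given an optimal solution $x$, let $l_i\le c_i$ and $u_i\le\infty$ be the maximal decrease and increase of $c_i$ under which $x$ stays optimal. Let $c^{i,0}$ be $c$ with its $i$th entry replaced by $0$, and define the *breakpoint*

$$\theta_i\equiv\min\{cx: x\in X,\ x_i=0\}-z(c^{i,0})\ \ge 0 .$$

If $x_i=1$, then $l_i=c_i$ and $c_i+u_i=\theta_i$. If $x_i=0$, then $u_i=\infty$ and $c_i-l_i=\theta_i$. So $\theta_i$ is the only endpoint of the range that has to be computed.

**Theorem 1.** *Fix $0<\gamma<\frac12$. There is a class of problems* (P)*, with $X$ given by explicit linear inequalities in the $n$ binary variables, that has the following properties.*

1. *Condition* (a) *holds and* (P) *is NP-hard.*
2. *For every $c\in\mathbb Q^n_+$ one can compute in polynomial time numbers $\tilde\theta_1,\dots,\tilde\theta_n$ with*
$$|\tilde\theta_i-\theta_i|\le n^{-(1/2-\gamma)n}\,\theta_i .$$
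3. *If $c$ is integral with entries at most $n^{(1/2-\gamma)n}$, then all $\theta_i$ can be computed exactly in polynomial time.*

The second property holds also for the cost vectors that make the problem hard, and the error is relative to $\theta_i$, however small $\theta_i$ is compared with the other data.

The proof uses four lemmas. The first two provide the building blocks. We write $\mathbf 1$ for an all-one vector.

**Lemma 1.** *Let $m=2^t$ with $t\ge5$. In time polynomial in $m$ one can find $g,h,p,f_1,\dots,f_r\in\{-1,1\}^m$ and integers $\mu_0,\dots,\mu_r$ such that*

(i) *$g\cdot\mathbf 1=0$, and $h,f_1,\dots,f_r$ are linearly independent and orthogonal to $\mathbf 1$ and $g$;*

(ii) *$p=\mu_0h+\sum_{j\ge1}\mu_jf_j$ with $\mu_1,\dots,\mu_r\ge0$, and $\Lambda\equiv\sum_{j\ge1}\mu_j$ satisfies $\Lambda\ge m^{m/2}8^{-m}$ and $|\mu_0|\le\Lambda/2$.*

**Proof.** Index the coordinates by $\xi\in\{-1,1\}^t$. The vectors $\chi_S(\xi)=\prod_{i\in S}\xi_i$, $S\subseteq\{1,\dots,t\}$, are mutually orthogonal. List the sets of size at most $t-2$ as $S_0=\emptyset,S_1,\dots,S_r$, by nondecreasing size, so that $R_j\equiv S_j\cap S_{j-1}$ has $|S_j|-1$ elements. To do so, list the sets of each size in revolving-door order [11], in which neighbours differ by one exchange. For each size, relabel the ground set so that the first set contains the last set of the previous size.

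Put $\varphi_0=\chi_\emptyset$. For $j\ge1$ let $\varphi_j$ equal $\chi_{S_j}$ at those $\xi$ that are $1$ throughout $R_j$, and $-\chi_{S_{j-1}}$ elsewhere. The indicator of the former set of coordinates is $2^{-|R_j|}\sum_{T\subseteq R_j}\chi_T$. Hence

$$2^{|R_j|}\varphi_j=-2^{|R_j|}\chi_{S_{j-1}}+\sum_{T\subseteq R_j}\big(\chi_{S_j\setminus T}+\chi_{S_{j-1}\setminus T}\big). \tag{1}$$

The sets in the sum are distinct, and all except $S_j$ precede $S_j$ in the list. So the $\varphi_j$ are independent, and $\chi_{S_j}$ is an integer combination of $\varphi_0,\dots,\varphi_j$.

Let $j_0$ be the last index with $|S_{j_0}|=2$, and let $y_j$ be the coefficient of $\varphi_{j_0}$ in $\chi_{S_j}$. Then $y_j=0$ for $j<j_0$ and $y_{j_0}=2$. For $j>j_0$ we have $|R_j|\ge2$, and (1) gives by induction

$$y_j\ \ge\ 2^{|R_j|}y_{j-1}-\sum_{l<j}y_l\ \ge\ (2^{|R_j|}-2)\,y_{j-1}\ \ge\ 2^{|S_j|-2}y_{j-1}\ \ge\ 2y_{j-1}.$$

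Therefore

$$\log_2y_r\ge\sum_{3\le|S|\le t-2}(|S|-2)\ge \tfrac12tm-2m-t^2\ge \tfrac12tm-3m .$$

Change the signs of some of $\varphi_1,\dots,\varphi_r$ so that $\chi_{S_r}=\sum_{j\ge0}\mu_j\varphi_j$ with $\mu_j\ge0$ for $j\ge1$. Then $\Lambda\ge y_r\ge m^{m/2}8^{-m}$. By (1), $\varphi_1\cdot\varphi_0=0$. For $j\ge2$ the empty set occurs in (1) only if $R_j=S_{j-1}\neq\emptyset$, so $|\varphi_j\cdot\varphi_0|\le m/2$. Since $\chi_{S_r}\cdot\varphi_0=0$, it follows that $|\mu_0|\le\Lambda/2$.

Finally, obtain $h,f_j,p$ by multiplying $\varphi_0,\varphi_j,\chi_{S_r}$ coordinatewise by $\chi_{\{1,\dots,t\}}$. These vectors lie in the span of the $\chi_S$ with $|S|\ge2$, so we can take $g=\chi_{\{1\}}$. □

The next lemma combines standard facts from coding theory.

**Lemma 2.** *Fix $0<\rho<1$. A 3-CNF formula $\Phi$ can be transformed in polynomial time into a CNF formula $\Psi$, in $k$ variables, that is satisfiable if and only if $\Phi$ is. Moreover, given values for any $\rho k$ or more variables, all satisfying assignments of $\Psi$ with those values can be listed in polynomial time.*

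**Proof.** Sipser and Spielman [16] construct in polynomial time binary linear codes of constant rate and relative distance at least a constant $\delta_0\in(0,\frac12)$, defined by parity checks of bounded weight. Take such a code, of polynomial length, whose dimension is at least the number of variables of $\Phi$. Identify these variables with linearly independent coordinates.

Fix an odd $\tau$ with $(1-2\delta_0)^\tau\le\rho/2$. Form a new code with one coordinate for each $\tau$-tuple of old coordinates, equal to their sum modulo 2. The tuple $(j,\dots,j)$ reproduces coordinate $j$, so the new code is again defined by checks of bounded weight. Let $k$ be its length. Let $\Psi$ consist of $\Phi$ and these checks, written as clauses.

A nonzero old codeword with a fraction $\pi\ge\delta_0$ of ones becomes a word with a fraction $(1-(1-2\pi)^\tau)/2\ge(1-\rho/2)/2$ of ones. Suppose that the codewords vanishing on $\rho k$ or more given coordinates form a space of dimension $d$. Their average weight is at most $(1-\rho)k/2$ and at least $(1-2^{-d})(1-\rho/2)k/2$. Hence $2^d\le2/\rho$. So at most $2/\rho$ codewords have the prescribed values. We find them by Gaussian elimination and test each against $\Phi$. □

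We now describe the class of Theorem 1. Fix a rational $0<\rho\le\min\{\gamma/2,1/10\}$. Given $\Phi$, take $\Psi$ and $k$ from Lemma 2. Let $m$ be the least power of two with $m\ge k^{1/\rho}$, and put $n=km$. By adding dummy variables to $\Phi$ we may assume that $n$ exceeds any given constant. Since $m\ge n^{1-\rho}$ and $\Lambda/2\ge m^{m/2}16^{-m}$, we then have

$$\eta\equiv 8n\,(2/\Lambda)^{(1-\rho)k}\ \le\ 8n\,16^n\,n^{-(1/2-\rho)n}\ \le\ \frac{n^{-(1/2-\gamma)n}}{20n}. \tag{2}$$

We identify $x\in\{0,1\}^n$ with $s=2x-\mathbf 1$. Minimizing $cx$ is the same as minimizing $cs$. Split $s$ into blocks $s^1,\dots,s^k$ of length $m$, and split $c$ likewise. In each block, call a coordinate *heavy* if $g$ equals $1$ there and *light* otherwise. Let $Q=\{h,-h,-p,f_1,\dots,f_r\}$, and define three sets.

- $E_1$ consists of the $x$ with more than $n/2$ ones, and the $x$ with exactly $n/2$ ones of which more than $n/4$ are heavy.
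- $E_2$ consists of the $s\in Q^k$ that have a block different from $\pm h$, the last such block being one of $f_1,\dots,f_r$.
- $Y$ consists of the vectors $s=(\sigma_1h,\dots,\sigma_kh)$ for which $\sigma\in\{-1,1\}^k$ satisfies $\Psi$.

We put $E=E_1\cup E_2$ and $X=E\cup Y$. By Lemma 1(i), each element of $Q^k$ has $n/2$ ones, of which $n/4$ are heavy.

Linear optimization over $E$ takes polynomial time. For $E_1$, enumerate the numbers of heavy and light ones and choose the cheapest coordinates of each kind. For $E_2$, enumerate the position of the last block different from $\pm h$ and optimize each block separately.

The following lemma says that $Y$ can cause difficulty only if most costs are nearly equal, and that it then matters very little.

**Lemma 3.** *For every rational $c\ge0$ one can find in polynomial time an $x\in X$ such that either $x$ is optimal, or there is a $\lambda>0$ for which $cx\le z(c)+\eta\lambda$ and all but at most $n/8$ entries of $c$ lie in $[7\lambda/8,\,9\lambda/8]$.*

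**Proof.** Let $\beta_b=c^b\cdot h$. Let $s^\circ$ minimize $cs$ over $\{h,-h\}^k$, so that block $b$ contributes $-|\beta_b|$ to $cs^\circ$. Put

$$\Delta=\min_{s\in E}cs-cs^\circ .$$

If $\Delta\le0$, the best element of $E$ is optimal. Assume $\Delta>0$, and call block $b$ *free* if $2|\beta_b|<\Delta$. An element of $Y$ that is better than every element of $E$ must agree with $s^\circ$ in all blocks that are not free. If there are at least $\rho k$ such blocks, Lemma 2 lists the candidates and we obtain an optimal solution.

Otherwise, more than $(1-\rho)k$ blocks are free. We return the best element of $E$, whose error is at most $\Delta$. It remains to find $\lambda$.

Let $P_b=c^b\cdot p$. For a free block $b$, Lemma 1(ii) gives

$$P_b\ge\Lambda\big(\min_j c^b\cdot f_j-\Delta/4\big). \tag{3}$$

Replacing block $b$ of $s^\circ$ by $f_j$ produces an element of $E_2$. Hence $c^b\cdot f_j+|\beta_b|\ge\Delta$, and so $c^b\cdot f_j\ge\Delta/2$. By (3), $P_b\ge\Lambda\Delta/4\ge\Delta/2$.

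Next let $b<b'$ both be free. Replacing these blocks of $s^\circ$ by $-p$ and $f_j$, respectively, also produces an element of $E_2$. Hence

$$-P_b+c^{b'}\cdot f_j+|\beta_b|+|\beta_{b'}|\ge\Delta ,$$

so that $c^{b'}\cdot f_j\ge P_b$ for all $j$. Now (3) yields $P_{b'}\ge\Lambda(P_b-\Delta/4)\ge\Lambda P_b/2$.

Thus the last free block has $P_b\ge(\Lambda/2)^{(1-\rho)k}\Delta/2$. Let $U$ be the set of coordinates in free blocks, and write $c(U)$ for their total cost. Since $P_b\le c(U)$,

$$\Delta\le\frac{\eta}{4n}\,c(U). \tag{4}$$

Let $\lambda$ be the $(|U|/2+1)$th smallest cost in $U$. Consider the vector that agrees with $s^\circ$ outside $U$ and, inside $U$, has its ones in the $|U|/2+1$ cheapest coordinates. It has $n/2+1$ ones, so it lies in $E_1$ and its value is at least $cs^\circ$. The coordinates in $U$ contribute $2\lambda-\sum_{j\in U}|c_j-\lambda|$ to its value, and at least $-k\Delta/2$ to $cs^\circ$. Therefore

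$$\sum_{j\in U}|c_j-\lambda|\le2\lambda+k\Delta/2. \tag{5}$$

By (2) and (4), $k\Delta\le c(U)$. So (5) gives $c(U)\le(n+2)\lambda+c(U)/2$, and hence $c(U)\le4n\lambda$. Now (4) shows that $\Delta\le\eta\lambda$, and in particular $\lambda>0$. The right-hand side of (5) is then at most $3\lambda$, so at most 24 costs in $U$ differ from $\lambda$ by more than $\lambda/8$. Fewer than $n/10$ coordinates lie outside $U$, and $n/10+24\le n/8$ for large $n$. □

**Lemma 4.** *Let $c\ge0$ and $\lambda>0$. If all but at most $n/8$ of the entries $c_j$, $j\ne i$, lie in $[7\lambda/8,\,9\lambda/8]$, then $\theta_i\ge3\lambda/8$.*

**Proof.** Call $j\ne i$ *typical* if $c_j$ lies in this interval. Take a cheapest $x\in X$ with $x_i=0$, and evaluate costs with $c^{i,0}$. Since $x$ has at least $n/2$ ones, it has a typical one. Moving this one to coordinate $i$ saves at least $7\lambda/8$. If $x$ has more than $n/2$ ones, the new vector is in $E_1$ and we are done.

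Otherwise the new vector has $n/2$ ones, at least $n/4-1$ of them heavy. As long as at most $n/4$ are heavy, there are at least $n/4$ light ones and at least $n/4$ heavy zeros. We can then move a one from a typical light coordinate to a typical heavy coordinate, at a cost of at most $\lambda/4$. After at most two such moves we reach $E_1$, having saved at least $3\lambda/8$. □

**Proof of Theorem 1.** Every feasible solution has at least $n/2$ ones, so every element of $E_2$ is minimal. This gives (a).

To prove hardness, let $w$ have entries $n+2$ on heavy and $n$ on light coordinates. Then $E_1=\{s: ws>0\}$, and $ws=0$ on $Q^k$. Choose a rational vector $a$ with $a\cdot h=0$ and $a\cdot f_j=1$ for all $j$, so that $a\cdot p=\Lambda$. Put $M=\Lambda+1$ and

$$a^*=(Ma,\,M^2a,\,\dots,\,M^ka).$$

We have $\Lambda(M+\dots+M^{b-1})<M^b$. So for $s\in Q^k$, the sign of $a^*s$ is determined by the last block different from $\pm h$. It is positive on $E_2$, zero on $\{h,-h\}^k$, and negative on the rest of $Q^k$.

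Let $c^*$ be $(\|a^*\|_1+1)w+a^*$, multiplied by a common denominator. This is a positive integer vector of polynomial size, with $c^*s\ge1$ on $E$ and $c^*s=0$ on $Y$. Hence $\Phi$ is satisfiable if and only if the minimum of $c^*s$ over $X$ is zero.

The same vectors give a linear description of $X$. The condition $s^b\in Q$ can be expressed by polynomially many clauses, one for each shortest prefix that no member of $Q$ has. The clauses of $\Psi$ are applied to one coordinate per block, chosen where $h$ equals $1$. Let $N_C(x)$ be the number of true literals in clause $C$, which is an affine function of $x$. Then $X$ is the set of binary solutions of

$$\begin{aligned}
&ws\ge0,\qquad c^*s\ge0,\\
&N_C(x)+ws\ge1 &&\text{for the clauses } C \text{ expressing } s\in Q^k,\\
&N_C(x)+c^*s\ge1 &&\text{for the clauses } C \text{ of } \Psi .
\end{aligned}$$

Indeed, all inequalities hold if $ws>0$. If $ws=0$, they say that $s\in Q^k$, and that either $a^*s>0$, or $a^*s=0$ and $\Psi$ is satisfied.

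To approximate $\theta_i$, let $c'$ be $c$ with its $i$th entry replaced by $1+\sum_jc_j$. Some feasible solution has $x_i=0$, so $\theta_i=z(c')-z(c^{i,0})$. Apply Lemma 3 to both vectors, and let $\tilde\theta_i$ be the difference of the two values found. Each value is either exact or too large by at most $\eta\lambda$, where $\lambda$ belongs to the vector in question. Both vectors agree with $c$ outside coordinate $i$. In the inexact case Lemma 4 therefore gives $\lambda\le8\theta_i/3$. Hence

$$|\tilde\theta_i-\theta_i|\le3\eta\,\theta_i ,$$

and (2) proves the second property.

For costs as in the third property, $\theta_i$ is an integer not exceeding $n\cdot n^{(1/2-\gamma)n}$. The error is then at most $3/20$, and rounding gives $\theta_i$. □

Our second theorem shows that the exponent in Theorem 1 is best possible.

**Theorem 2.** *Let $B_n=10^{n+1}n^{n/2+3}$. A class of problems* (P) *satisfying* (a) *is polynomially solvable for all $c\in\mathbb Q^n_+$ if the following holds.*

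**(b)** *Given a positive integer cost vector with entries at most $B_n$, an optimal solution and an index $i$, it can be decided in polynomial time whether $l_i=0$.*

*The same is true with $u_i$ in place of $l_i$ in* (b)*.*

Suppose that, given an optimal solution, the finite breakpoints can be computed in polynomial time with relative error less than $1/(2B_n)$. If $x_i=0$, then $\theta_i\le c_i\le B_n$, and rounding gives the integer $\theta_i$. So (b) holds, and $\frac12n\log_2n+O(n)$ significant bits suffice to solve (P). Theorem 2 also implies that, under (a), the constant factor in [17, Proposition 2] may be replaced by any finite factor when the aim is to solve (P).

Put $W=\lceil2n^2\,10^n\,n^{n/2}\rceil$. The first step of the proof combines the search procedure of [17, Lemma 4] with bit scaling, as used in [15].

**Lemma 5.** *Under the assumptions of Theorem 2, $qx$ can be minimized over $X$ in polynomial time for every integer vector $q$ with entries in $[0,W]$.*

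**Proof.** We begin with the test for $l_j=0$. Let $x$ be optimal for a positive integer vector $c$, and suppose that $c_j\ge2$ is lowered by one. If $l_j>0$, then $l_j\ge1$ and $x$ stays optimal. If $l_j=0$, then $x_j=0$ and some solution $y$ that is optimal for $c$ has $y_j=1$. Any such $y$ is optimal after the change.

To find one, start with $2c$. For each $i\ne j$ in turn, raise entry $i$ by one if $x_i=0$, and lower it by one if $x_i=1$. Keep the change if $l_j$ is still zero, and undo it otherwise. At every stage the optimal solutions are those optimal for $c$ that agree with $x$ on the changed entries. At the end one of them has $y_j=1$. It differs from $x$ in every unchanged entry, since otherwise that change would have been kept. This determines $y$.

Symmetrically, the test for $u_j=0$ allows us to reoptimize after a unit increase.

Write $\hat q=(n+1)q+\mathbf 1$. A solution is optimal for $\hat q$ if and only if it minimizes $qx$ and, subject to that, the number of ones. So $\hat q$ and $\widehat{2q}$ have the same optimal solutions, and so do $\hat{\mathbf 0}$ and $\hat{\mathbf 1}$. A minimal solution $x$ is optimal for $\hat q$ with $q=\mathbf 1-x$. From there, $O(n^2)$ unit changes in either direction lead to $\hat{\mathbf 0}$ or $\hat{\mathbf 1}$.

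Now let $q$ be given. If we can handle decreases, put $q_t=\lceil q/2^t\rceil$. If we can handle increases, put $q_t=\lfloor q/2^t\rfloor$. For $T=\lceil\log_2W\rceil+1$, we reach $\hat q_T$ from $\hat{\mathbf 1}$ or $\hat{\mathbf 0}$, respectively. For $t=T-1,\dots,0$, we reach $\hat q_t$ from $\widehat{2q_{t+1}}$ by $O(n^2)$ unit changes in the permitted direction. All tested vectors have entries at most $2(n+1)(W+1)+3\le B_n$. □

Let $Z$ be the set of binary vectors that dominate an element of $X$. For positive $c$, the optimal solutions over $Z$ and over $X$ coincide. Any integer vector $q\in[-W,W]^n$ can be minimized over $Z$: apply Lemma 5 to its positive part, and then set $x_i=1$ wherever $q_i<0$.

An *$\omega$-routine* for a set $F$ returns, for every rational $q$, an $x\in F$ with $qx\le\min_{y\in F}qy+\omega\|q\|$. Here $\|\cdot\|$ is the Euclidean norm. Scaling $q$ to maximum norm $W$ and rounding gives an $\omega_0$-routine for $Z$, where

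$$\omega_0=\frac{n}{2W}\le\frac1{4n\,10^n\,n^{n/2}} .$$

Fix $c\in\mathbb Q^n_+$. We maintain an affine subspace $A$ of dimension $d$, with the following properties.

- $A$ is spanned by known points of $F\equiv Z\cap A$, and $F$ contains all optimal solutions.
- We have a polynomial $\omega$-routine for $F$ with $\omega=\omega_0(5\sqrt n)^{n-d}D$. Here $D$ is the determinant of the lattice $L\cap\mathbb Z^n$, and $L$ is the linear space parallel to $A$.

**Lemma 6.** *If $c$ is not constant on $F$, one can find in polynomial time affinely independent points $x^0,\dots,x^{d-1}\in F$ whose affine hull $A'$ contains all optimal solutions and has $F$ on one side within $A$.*

**Proof.** Put $R=n^{(d-1)/2}/D$. Hadamard's inequality gives $D\le n^{d/2}$, so $R\ge n^{-1/2}$. If $v_1,\dots,v_d$ is a basis of $L$ consisting of differences of points of $F$, its volume is at least $D$. Each vector of the dual basis $v_1^*,\dots,v_d^*$ in $L$ therefore has length at most $R$.

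The bound on $\omega_0$ gives $\sqrt n\,\omega\le1/(20n2^nR)$. Choose a power of two $\delta$ with

$$\frac1{20n2^nR}\le\delta<\frac1{10n2^nR}.$$

Then $\delta<1$, and the routine has error at most $\delta\|q\|_\infty$. For nonzero $a\in L$ and $x\in F$, define the relative slack

$$\sigma_a(x)=\frac{ax-\min_{y\in F}ay}{\|a\|_\infty}.$$

For $j=0,\dots,d-1$ we construct a vector $a\in L$ with $\|a\|_\infty\ge1$ and affinely independent points $x^0,\dots,x^j\in F$. These points, and all optimal solutions, will have relative slack at most $(9\cdot2^j-8)\delta$. For $j=0$, let $a$ be the projection of $c$ on $L$, scaled to maximum norm one, and let $x^0$ be the answer of the routine to $a$.

Let $j\le d-2$. Choose $i$ with $|a_i|=\|a\|_\infty$. Choose a nonzero integer vector $u\in L$ with $u_i=0$ that is orthogonal to $x^1-x^0,\dots,x^j-x^0$. Then $\|a+\alpha u\|_\infty\ge\|a\|_\infty$ for all real $\alpha$.

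Call $\alpha>0$ *quiet* if the answers to $a+\alpha u$ and to $a-\alpha u$ both lie in the hyperplane $u(x-x^0)=0$. If $\alpha$ is quiet or zero, comparison with these answers shows that

$$\alpha\,|u(x-x^0)|\le\|a\|_\infty\sigma_a(x)+\delta\max_\pm\|a\pm\alpha u\|_\infty\qquad\text{for all }x\in F. \tag{6}$$

Expanding $u$ in a dual basis shows that some $x\in F$ has $|u(x-x^0)|\ge\|u\|/(nR)\ge2\delta\|u\|_\infty$. Since $\sigma_a\le n$, inequality (6) implies that no $\alpha>(n+1)\|a\|_\infty/\delta$ is quiet. Binary search over the multiples of $\delta/\|u\|_1$ thus finds an $\alpha$ that is quiet or zero, such that $\alpha'=\alpha+\delta/\|u\|_1$ is not quiet.

After changing the sign of $u$ if necessary, the answer $x^{j+1}$ to $a'=a+\alpha'u$ lies off the hyperplane. It is therefore affinely independent of the earlier points, and $\sigma_{a'}(x^{j+1})\le\delta$.

By convexity $\|a+\alpha u\|_\infty\le\|a'\|_\infty$, and hence $\|a-\alpha u\|_\infty\le3\|a'\|_\infty$. So (6) gives

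$$\alpha'|u(x-x^0)|\le\|a\|_\infty\sigma_a(x)+4\delta\|a'\|_\infty\qquad\text{for all }x\in F .$$

Applying this to two points $x,y\in F$, we get

$$a'(x-y)\le2\|a\|_\infty\sigma_a(x)+8\delta\|a'\|_\infty .$$

Thus $\sigma_{a'}(x)\le2\sigma_a(x)+8\delta$, which completes the step. The vector $u$ is computed from $L$, the points and the index $i$ alone. Each step therefore increases the encoding length of $a$ by at most a fixed polynomial.

At the end, the slacks in question are at most $\tau\equiv5\cdot2^n\delta$, and $d\tau R<1$. Let $y\in F\setminus A'$. Put $v_j=x^j-x^0$ for $1\le j<d$, and $v_d=y-x^0$. Then $|av_j|\le\tau\|a\|$ for $j<d$, and $av_d\ge-\tau\|a\|$. From $a=\sum_j(av_j)v_j^*$ we obtain

$$\big\|a-\max\{av_d,0\}\,v_d^*\big\|\le d\tau R\|a\|<\|a\| ,$$

which forces $av_d^*>0$. The vector $v_d^*$ is a normal of $A'$ in $A$ that points to the side of $y$. So all such $y$ lie on the same side. If $y$ were optimal, we would also have $|av_d|\le\tau\|a\|$, and then $\|a\|\le d\tau R\|a\|$, a contradiction. □

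**Proof of Theorem 2.** Initially $A$ is the affine hull of $Z$. It is spanned by $\mathbf 1$ and those vectors with a single zero that belong to $Z$, which we find by minimizing each $x_i$. If $c$ is constant on $F$, any known point of $F$ is optimal. Otherwise we replace $A$ by the subspace $A'$ of Lemma 6. It remains to supply a routine for $F'=Z\cap A'$.

Let $L'$ and $D'$ belong to $A'$. Let $\nu\in L$ be orthogonal to $L'$, and scaled so that $v\mapsto\nu v$ maps $L\cap\mathbb Z^n$ onto $\mathbb Z$. Then $\|\nu\|=D'/D$. Both $\nu$ and the squared determinants are computable in polynomial time by the Hermite normal form [13]. Choose the sign of $\nu$ so that $\nu(y-x^0)\ge1$ for all $y\in F\setminus F'$. In particular $\sqrt n\|\nu\|\ge1$.

Given $q\ne0$, choose a power of two $K$ with $2\sqrt n\|q\|\le K<4\sqrt n\|q\|$, and call the routine for $F$ with $q+K\nu$. This vector has norm at most $5\sqrt n\|\nu\|\|q\|$. The error is therefore at most $\omega'\|q\|$, where

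$$\omega'=5\sqrt n\,\|\nu\|\,\omega=\omega_0(5\sqrt n)^{n-d+1}D'\le\omega_05^nn^{n/2}<1 .$$

Every point of $F\setminus F'$ is worse than $x^0$ by at least $K-\sqrt n\|q\|\ge\|q\|$. So the answer lies in $F'$, where $\nu x$ is constant. This is the required $\omega'$-routine.

There are at most $n$ rounds. Each call of a routine unfolds into a single call of the routine for $Z$, with a vector $q+\sum_lK_l\nu_l$ of polynomial size. The whole procedure is therefore polynomial. □

## 2. Decreases and simultaneous changes for $\varepsilon$-optimal solutions

We now allow zero costs. A solution $x$ is $\varepsilon$-optimal if $cx\le(1+\varepsilon)z(c)$. By [17, Theorem 3], for *every* polynomial $\varepsilon$-approximation algorithm, a polynomial method for the maximal increases that preserve $\varepsilon$-optimality of its output gives a polynomial method for $z(c)$. Decreases behave differently, even when the guarantee of the algorithm cannot be improved.

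**Theorem 3.** *Fix a rational $\varepsilon>0$. There are a class of problems* (P)*, with membership in $X$ decidable in polynomial time, and a polynomial $\varepsilon$-approximation algorithm $H$ for it, such that the following hold.*

1. *For every rational $c\ge0$ and every $i$, the largest $\delta\in[0,c_i]$ by which $c_i$ can be decreased while the output of $H$ stays $\varepsilon$-optimal can be computed in polynomial time.*
2. *For every fixed $0\le\varepsilon'<\varepsilon$, finding an $\varepsilon'$-optimal solution is NP-hard, even if all costs equal one.*

**Proof.** We use the list decoding theorem of Guruswami and Sudan [8]. Given $K$ distinct points of $\mathbb F_q^2$ and integers $d\ge1$ and $t>\sqrt{dK}$, all polynomials of degree at most $d$ whose graphs contain at least $t$ of the points can be listed in time polynomial in $K$ and $q$.

Let $\Phi$ be a 3-CNF formula with $N$ variables, where $N$ is large. Choose a prime $q\in[N^2,2N^2]$, and put

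$$t=\big\lceil\sqrt{(1+\varepsilon)Nq}\,\big\rceil,\qquad K=\lfloor(1+\varepsilon)(q-t)\rfloor .$$

Then $t>\sqrt{(N-1)K}$, and $K/q\to1+\varepsilon$ as $N\to\infty$.

There is one variable for each point of $\mathbb F_q^2$, and we identify solutions with sets of points. Let $E$ consist of all sets with at least $K$ points. Let $Y$ consist of the graphs of the polynomials of degree less than $N$ whose coefficient vector is binary and satisfies $\Phi$. Put $X=E\cup Y$. Membership can be decided by interpolation. With unit costs the optimal value is $q$ if $\Phi$ is satisfiable and $K$ otherwise. This proves the second property.

Algorithm $H$ takes a set $T$ of $K$ cheapest points. It computes the list $Y'$ of members of $Y$ that meet $T$ in at least $t$ points, and returns a cheapest member $x$ of $\{T\}\cup Y'$.

A set $y\in Y\setminus Y'$ has at least $q-t+1$ points outside $T$, each of cost at least $c(T)/K$. Let $c'\ge0$ equal $c$, or arise from $c$ by lowering one entry. Then

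$$(1+\varepsilon)\,c'y\ \ge\ (1+\varepsilon)(q-t)\,c(T)/K\ \ge\ c(T)\ \ge\ c'x .$$

So $x$ is $\varepsilon$-optimal for $c'$ if and only if $c'x\le(1+\varepsilon)c'y$ for all $y\in E\cup Y'$. Taking $c'=c$ shows that $H$ is an $\varepsilon$-approximation algorithm.

Finally, let $z_0$ and $z_1$ be the minima of $cy$ over $E\cup Y'$ subject to $y_i=0$ and $y_i=1$, respectively. They are found by sorting and by inspecting $Y'$. A decrease by $\delta\in[0,c_i]$ preserves $\varepsilon$-optimality exactly when

$$cx-\delta x_i\le(1+\varepsilon)\min\{z_0,\ z_1-\delta\}.$$

These are two linear inequalities in $\delta$. □

By [17, Theorem 3], the maximal increases for the same algorithm $H$ cannot be computed in polynomial time unless $\mathcal P=\mathcal{NP}$.

No such example exists for simultaneous relative changes, at least under (a). Following Wendell [18], define the *tolerance* of an $\varepsilon$-optimal solution as the largest $\alpha\in[0,1]$ such that it is $\varepsilon$-optimal for all $c'$ with $|c'_i-c_i|\le\alpha c_i$, $i=1,\dots,n$. The concluding section of [17] anticipates that an analysis of this kind is hard.

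**Proposition 1.** *Let a class of problems* (P) *satisfy* (a)*, and let $H$ be any polynomial $\varepsilon$-approximation algorithm for it, with $\varepsilon>0$ rational. If the tolerance of the output of $H$ can always be computed in polynomial time, then* (P) *is polynomially solvable for all $c\in\mathbb Q^n_+$.*

**Proof.** Let $x$ be minimal and let $\bar c$ be a positive integer vector. We show how to test whether $x$ is optimal for $\bar c$. Choose an integer $M>(1+\varepsilon)\|\bar c\|_1$, and obtain $c$ by dividing the entries of $\bar c$ on the support of $x$ by $M$. Every other feasible solution has cost at least $1>(1+\varepsilon)cx$, so $H$ must return $x$.

Viewing solutions as sets, the tolerance is at least $\alpha$ if and only if

$$(1+\alpha)\,c(x\setminus y)\le(1+\varepsilon)(1-\alpha)\,c(y\setminus x)+\varepsilon(1-\alpha)\,c(x\cap y)\qquad\text{for all }y\in X .$$

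Choose $\alpha$ with $(1+\varepsilon)(1-\alpha)M=1+\alpha$. The condition becomes

$$\bar c(x\setminus y)\le\bar c(y\setminus x)+\frac{\varepsilon\,\bar c(x\cap y)}{(1+\varepsilon)M}\qquad\text{for all }y\in X .$$

The last term is less than one. By integrality, the condition says that $x$ is optimal for $\bar c$.

A solution that is optimal for positive integer costs is minimal. It has $l_i=0$ exactly when it is no longer optimal after all costs are doubled and the $i$th is lowered by one. Hence (b) holds and Theorem 2 applies. □

## 3. Concluding remarks

Theorems 1 and 2 identify $\frac12n\log_2n$, to first order, as the number of significant bits at which postoptimality analysis becomes as hard as optimization for all classes satisfying (a). The same threshold applies to the length of the integer costs for which exact ranges are required. We have not determined the lower-order term. In particular, the degree of the polynomial size bound in our NP-hardness reduction grows as $\gamma$ tends to zero.

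The examples in Theorems 1 and 3 were designed for their purpose. They limit what can be proved about 0/1 programs in general, and they do not give algorithms for problems such as the traveling salesman problem, where small integer costs already suffice for hardness. Theorem 3 also concerns the output of one particular heuristic, rather than an arbitrary $\varepsilon$-optimal solution. It would be interesting to know whether a standard heuristic for a classical NP-hard problem shows the same difference between increases and decreases.
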